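\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Adj}{\mathbf{A}}
\newcommand{\hl}{\hat\ell}

\title{The Mixing Threshold for Colorings of Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the degree at which the Glauber dynamics for $k$-colorings of a random $d$-regular graph stops mixing, for large constant $k$. The answer is governed by $ke^{-d/k}$, the typical number of colors available to a vertex. If $ke^{-d/k}\ge(\frac12+\eps)\ln k$, then with high probability the chain is ergodic and mixes in $O(n^2)$ steps from every initial coloring. If $ke^{-d/k}\le(\frac12-\eps)\ln k$ and $d\le(2-\eps)k\ln k$, then with high probability there is a coloring in which no vertex can move, and the chain is not ergodic. The threshold is therefore
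\[
d=k\,(\ln k-\ln\ln k+\ln2+o_k(1)).
\]
Rapid mixing was previously known for $k\ge d+2$. The threshold agrees to first order with the reconstruction threshold, where clustering is predicted to begin, but it lies about $2k\ln\ln k$ below it. The mixing proof combines a Bochner identity with local uniformity properties, which we prove in the form of functional inequalities. The converse is a second moment argument.
\end{abstract}

\section{Introduction}

The solutions of a random constraint satisfaction problem undergo several phase transitions as constraints are added. A basic question is which of them stops a local Markov chain. We answer this question for colorings of random regular graphs with many colors.

Let $\Omega$ be the set of proper $k$-colorings of a graph $G=(V,E)$ on $n$ vertices. For $\sigma\in\Omega$, the colors \emph{available} to $v$ are $A_v=[k]\setminus\sigma(N(v))$. A step of the \emph{Glauber dynamics} picks a uniform vertex $v$ and gives it a uniform color from $A_v$. The \emph{mixing time} is the number of steps needed, from the worst start, to come within variation distance $1/4$ of the uniform distribution on $\Omega$. A coloring is \emph{frozen} if $|A_v|=1$ for all $v$.

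For graphs of maximum degree $\Delta$, Jerrum \cite{Jerrum} proved rapid mixing when $k>2\Delta$. This is now known for all $k\ge\Delta+2$, see Mizgerd \cite{Mizgerd}. With $\Delta+1$ colors there can be frozen colorings. Thus, in the worst case, the chain mixes as soon as ergodicity is guaranteed.

For the random graph $G(n,d/n)$, Efthymiou, Hayes, \v{S}tefankovi\v{c} and Vigoda \cite{EHSV} proved rapid mixing for large $d$ and $k\ge(\alpha+\eps)d$, where $\alpha=1.763\ldots$. They use the \emph{local uniformity} property of Dyer and Frieze \cite{DF}: a vertex typically has about $ke^{-d/k}$ available colors. Their condition amounts to $ke^{-d/k}>d$. Li and Yang \cite{LY} and Schiller \cite{Schiller} recently reached $k\ge(1+o(1))d$, which is the uniqueness threshold on the tree.

In view of the physics predictions \cite{KMRSZ}, the authors of \cite{EHSV} raise the possibility that a weaker kind of sampler works until the colorings split into clusters, at $k\approx d/\ln d$ \cite{ACO}. Clustering is predicted to start at the reconstruction threshold, which Sly \cite{Sly} located at $d=k(\ln k+\ln\ln k+O(1))$. Such samplers were recently found, by Galanis and Zhang \cite{GZ} for $G(n,d/n)$ with $k\ge d/\ln d$, and by Galanis, \v{S}tefankovi\v{c} and Zhang \cite{GSZ} for random regular graphs throughout strict non-reconstruction. They have a fixed error $n^{-\omega(1)}$, and they do not bound the mixing time of the Glauber dynamics.

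We show that on the random $d$-regular graph $G_{n,d}$ the sharp form of the condition $ke^{-d/k}>d$ is $ke^{-d/k}>\frac12\ln k$.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1/10)$ there is $k_0$ such that, for all fixed $k\ge k_0$ and $d\ge3$, the following hold for $G\sim G_{n,d}$ with probability tending to $1$ as $n\to\infty$.
\begin{enumerate}
\item If $ke^{-d/k}\ge(\frac12+\eps)\ln k$, then the Glauber dynamics is ergodic, its spectral gap is at least $1/(kn)$, and its mixing time is $O(n^2)$.
\item If $ke^{-d/k}\le(\frac12-\eps)\ln k$ and $d\le(2-\eps)k\ln k$, then $G$ has a frozen $k$-coloring. In particular, the Glauber dynamics is not ergodic.
\end{enumerate}
\end{theorem}

The transition is at $d=k(\ln k-\ln\ln k+\ln2+o_k(1))$. Up to $o(k)$ in the degree, frozen colorings are the first obstruction to rapid mixing, just as in the worst case. Moreover, worst-start mixing fails strictly before reconstruction. In a range of degrees of length $(2+o_k(1))k\ln\ln k$ the sampler of \cite{GSZ} works while the Glauber dynamics is reducible. The cap on $d$ in part 2 is mild, since $k$-colorings cease to exist at $d=(2+o_k(1))k\ln k$ \cite{FL}.

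The closest results on ergodicity are due to Anastos and Frieze \cite{AF}, who proved it for sparse Erd\H{o}s--R\'enyi graphs with $(1+o(1))d/\ln d$ colors, and to Bonamy, Bousquet and Perarnau \cite{BBP}, who studied frozen $(d+1)$-colorings. Typical colorings acquire frozen vertices only near the reconstruction threshold \cite{Molloy}. That atypical frozen solutions can appear earlier was observed for hypergraph $2$-coloring in the physics paper \cite{BDSZ}.

Our proof of part 1 uses the Bochner method \cite{BCDP}, in the form written down for colorings by Haqi \cite{Haqi}. For the hard-core model, the least eigenvalue of a random graph is known to give mixing beyond uniqueness \cite{CCCYZ,GJMPPS}. Chen and Liu \cite{CL} apply the method to stars in graphs of girth five. In our range the usual pointwise use of the identity fails for two reasons. A coloring can freeze an entire large ball. And near the threshold, even in a typical coloring, the negative terms of the identity are larger than its diagonal. We overcome both problems by spending the second derivative terms of the identity.

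\medskip\noindent{\bf Outline of paper.}
Section~\ref{sec:rate} reduces part 1 to a deterministic statement. Section~\ref{sec:warm} introduces the identity and treats $k>3d$. Section~\ref{sec:unif} states the uniformity results and deduces part 1 from them. Their proofs, and the proof of part 2, are in the appendix.

\medskip\noindent{\bf Notation.}
Throughout,
\[
L=\ln k,\qquad a=ke^{-d/k},\qquad \ell_v=|A_v|,\qquad \hl_v=\max\{\ell_v,L\}.
\]
The symbols $C$ and $\gamma$ denote large and small positive constants that depend only on $\eps$ and may change from line to line. We take $k$ large in terms of $\eps$, and then $n$ large. The term $o(1)$ refers to $k\to\infty$, and $o_n(1)$ to $n\to\infty$. The \emph{density} of $S\subseteq V$ is $|S|/n$. The adjacency matrix is $\Adj$. The coloring $\sigma^{v,c}$ is $\sigma$ with $v$ recolored $c$. Unless we say otherwise, $\E$ averages over a uniform $\sigma\in\Omega$.

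\section{Rapid mixing for the constant-rate dynamics}\label{sec:rate}

We analyze the continuous-time chain that performs every legal recoloring at rate one. Its generator is
\[
\cL f(\sigma)=\sum_v\sum_{c\in A_v}\bigl(f(\sigma^{v,c})-f(\sigma)\bigr).
\]
The Glauber dynamics makes each such move with probability at least $1/(kn)$. So if $\cL$ has spectral gap at least $1$, the Glauber dynamics has gap at least $1/(kn)$. Its transition matrix is positive semidefinite, and hence its distance from uniform after $t$ steps is at most $k^{n/2}e^{-t/(kn)}$.

Consider a labeling of $V$ by a finite alphabet. Let $\pi$ be the law of the label of a random vertex, and $\nu$ the law of the two labels on a random directed edge. Let $Q_i$ be the law of the second of these labels given that the first is $i$. Let $Q_i^*$ be the joint law of the labels on the $d$ randomly ordered neighbors of a random vertex with label $i$. Put
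\[
I_1=\KL(\nu\,|\,\pi\otimes\pi),\qquad I_2=\sum_i\pi_i\KL(Q_i^*\,|\,Q_i^{\otimes d}),\qquad
\Phi=H(\pi)-\tfrac d2I_1-I_2 .
\]

\begin{definition}
A sequence of $d$-regular graphs is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(G1)] All eigenvalues of $\Adj$ except the largest have modulus at most $2\sqrt d$.
\item[(G2)] There are $o_n(1)n$ cycles of each fixed length, and cycles of length at most $5$ are at distance more than $10$ from each other.
\item[(G3)] Every set $S$ of density at most $k^{-3}$ spans at most $2|S|$ edges.
\item[(G4)] The chromatic number is at most $0.6k$.
\item[(G5)] For each fixed alphabet, all labelings have $\Phi\ge-o_n(1)$.
\end{enumerate}
\end{definition}

We write $Z$ for the set of vertices on cycles of length at most $5$. By (G2), every vertex has at most two neighbors in $Z$.

\begin{lemma}\label{lem:adm}
If $k/3\le d\le kL$, there are sets of graphs of probability $1-o_n(1)$ under $G_{n,d}$ such that every sequence chosen from them is admissible.
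\end{lemma}

\begin{theorem}\label{thm:gap}
Let $d\ge k/3$ and $a\ge(\frac12+\eps)L$. Along any admissible sequence, for large $n$, the chain $\cL$ is irreducible and has spectral gap at least $1$.
\end{theorem}

Lemma~\ref{lem:adm} is proved in Appendix~\ref{app:graph}. Since $a\ge1$ forces $d\le kL$, the two statements give Theorem~\ref{thm:main}(1) for $d\ge k/3$.

\section{Analysis of the dynamics for $k>3d$ -- Overview}\label{sec:warm}

Let $\Omega_{v,c}=\{\sigma\in\Omega:c\in A_v\setminus\{\sigma_v\}\}$. A function $g$ on $\Omega_{v,c}$ is extended by zero to $\Omega$. For $w\ne v$, set $\nabla_{w,i}g(\sigma)=g(\sigma^{w,i})-g(\sigma)$ if both colorings lie in $\Omega_{v,c}$. In all other cases set $\nabla_{w,i}g(\sigma)=0$. Define
\[
|\nabla_wg|^2=\sum_i(\nabla_{w,i}g)^2,\qquad \cE_{v,c}(g)=\sum_w\E|\nabla_wg|^2,\qquad \|g\|_{v,c}^2=\E g^2+\cE_{v,c}(g).
\]
Given $f:\Omega\to\mathbb R$, let $x_{v,c}(\sigma)=f(\sigma^{v,c})-f(\sigma)$ on $\Omega_{v,c}$, and put
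\[
X=\sum_{v,c}\E[\ell_vx_{v,c}^2],\qquad Y=\sum_{v,c}\cE_{v,c}(x_{v,c}),\qquad \Gamma=\sum_c\sum_{u,v}\Adj_{uv}\E[x_{u,c}x_{v,c}].
\]
The following identity is \cite[Lemma 4]{Haqi}. We include its short proof.

\begin{lemma}\label{lem:bochner}
$\E(\cL f)^2=X/2+Y/4+\Gamma$.
\end{lemma}
\begin{proof}
Expand $(\sum x_{v,c})^2$. Pairs of moves at one vertex $v$ contribute $\E[\ell_v^2\mathrm{Var}_vf]=\frac12\sum_c\E[\ell_vx_{v,c}^2]$. Pairs that give the same color to adjacent vertices contribute $\Gamma$. Every other pair spans a square of proper colorings. Its products at the four corners add up to $(f_{11}-f_{10}-f_{01}+f_{00})^2$, which gives $Y/4$.
\end{proof}

The Dirichlet form of $\cL$ is $\frac12\sum\E x_{v,c}^2$. Hence an irreducible $\cL$ has gap at least $1$ provided that
\begin{equation}\label{eq:goal}
\E(\cL f)^2\ge\tfrac12\textstyle\sum_{v,c}\E x_{v,c}^2\qquad\text{for all }f.
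\end{equation}
If $k>3d$ the chain is irreducible, $\ell_v\ge2d+1$, and $\Gamma\ge-d\sum\E x_{v,c}^2$. This gives \eqref{eq:goal}, and so Theorem~\ref{thm:main}(1) holds for $d<k/3$.

Near the threshold no such pointwise bound can work. The vertices to which a given color is available typically induce a graph of degree about $aL$. Its least eigenvalue is of order $-2\sqrt{aL}$, and the diagonal $a/2$ is too small to offset it. We must make use of $Y$.

\section{Using uniformity -- Rapid mixing for $ke^{-d/k}\ge(\frac12+\eps)\ln k$}\label{sec:unif}

The hypotheses of Theorem~\ref{thm:gap} are in force in this section and in Appendices~\ref{app:erg}--\ref{app:conf}.

\begin{proposition}\label{prop:erg}
The chain $\cL$ is irreducible.
\end{proposition}

The constant $\frac12$ comes from this proposition, which is proved in Appendix~\ref{app:erg}. Colorings have entropy about $L/2$ per vertex, and freezing a vertex costs about $a$.

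Uniformity is usually stated for the chain after a burn-in period. Our versions say instead that a function can concentrate on non-uniform colorings only if it has large derivatives. We apply them to $g=x_{v,c}$, whose derivatives are paid for by $Y$.

A function or property of a vertex is \emph{local} if it depends only on the isomorphism type of a colored ball of fixed radius around the vertex. The \emph{free measure} on the $d$-regular tree gives the root a uniform color, and gives each child a uniform color different from that of its parent.

\begin{theorem}[Global uniformity]\label{thm:global}
Let $p>0$, and consider a local property of probability at most $p$ under the free measure. Let $\cA$ be the set of colorings in which more than $2pn$ vertices have this property. There is $K$, independent of $n$, such that for all $v,c$ and all $g$ on $\Omega_{v,c}$,
\[
\E[\one_\cA\,g^2]\le Kn^{-1/2}\|g\|_{v,c}^2 .
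\]
\end{theorem}

\begin{theorem}[Local uniformity]\label{thm:local}
For all $v,c$ and all $g$ on $\Omega_{v,c}$,
\[
\E[\one\{\ell_v\le L/20\}\,g^2]\le(C/L)\|g\|_{v,c}^2 .
\]
\end{theorem}

\begin{theorem}[Conflicting moves]\label{thm:conf}
Let $\hat X=\sum_{v,c}\E[\hl_vx_{v,c}^2]$. Then $\Gamma\ge-CL^{-1/3}(\hat X+Y)$.
\end{theorem}

The proofs appear in Appendices~\ref{app:global}, \ref{app:local} and~\ref{app:conf}, respectively.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We have $\hl_v\le20\ell_v+L\one\{\ell_v\le L/20\}$. Hence Theorem~\ref{thm:local} gives $\hat X\le C(X+Y)$. By Lemma~\ref{lem:bochner} and Theorem~\ref{thm:conf}, $\E(\cL f)^2\ge X/4$. This implies \eqref{eq:goal}, because $\ell_v\ge2$ on $\Omega_{v,c}$. Proposition~\ref{prop:erg} completes the proof.
\end{proof}

\subsection{A form of uniformity that reproduces itself}

Beyond uniqueness, small biases can be amplified from one level of the tree to the next. So we need a notion of uniformity that a vertex inherits from its neighbors without any loss. For $p\in[0,1]^k$ let
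\[
M(p)=\textstyle\sum_c\min\{p(c),\eta\},\qquad \eta=k^{-2/3}.
\]
Call a probability vector $q$ \emph{flat} if $\|q\|_2^2\le2.5/L$. The uniform distribution on at least $0.4L$ colors is flat.

\begin{lemma}\label{lem:flat}
(a) If $M(p)\ge L/8-1$, then $\|p\|_2^2\le(2.1/L)\|p\|_1^2$.

(b) Take at most $d$ probability vectors $q_i$, all but $k/L^2$ of them flat, and let $R(c)=\prod_i(1-q_i(c))$. Then $\sum_c\min\{R(c),L^4/k\}\ge0.14L$. In particular $M(R)\ge0.14L$, and $R/\|R\|_1$ is flat.
\end{lemma}
\begin{proof}
(a) Let $M=M(p)$ and $j=\|p\|_1-M$. Then $\|p\|_2^2\le\eta M+(1+\eta)j$. Since $(M+j)^2\ge4Mj$, we get $\|p\|_2^2/\|p\|_1^2\le(1+5\eta)/(4M)$.

(b) We may assume that fewer than $k/L^2$ colors have $R(c)>L^4/k$. Discard these colors, and also those at which some non-flat $q_i$ exceeds $1/2$. At least $k(1-2/L^2)$ colors remain. The sum of $-\ln R(c)$ over them is at most $d(1+(1.25+o(1))/L)+2k/L^2$. As $d\le kL$, the average is at most $d/k+1.25+o(1)$. By the AM--GM inequality, the remaining $R(c)$ add up to at least $(e^{-1.25}-o(1))a$. Finally, $e^{-1.25}/2>0.143$.
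\end{proof}

\section{Conclusions}

For large $k$, the Glauber dynamics on $G_{n,d}$ passes from rapid mixing to reducibility within a window of $o(k)$ degrees, and this window lies below the reconstruction threshold. We have not treated small $k$, nor $G(n,d/n)$, whose high-degree vertices need a separate argument. We expect the true mixing time in Theorem~\ref{thm:main}(1) to be $O(n\log n)$. Part 2 concerns the worst starting point, and it does not exclude rapid mixing within a giant component of $\Omega$.

\appendix

\section{Some properties of the graph -- Proof of Lemma~\ref{lem:adm}}\label{app:graph}

Property (G1) is Friedman's theorem \cite{Friedman}, and (G2) is standard. Property (G4) follows from $\chi(G_{n,d})=(1+o_d(1))d/(2\ln d)$ \cite{FL}. In the configuration model, the expected number of $s$-sets spanning at least $2s$ edges is at most $(Cd^2s/n)^s$. Summing over $s\le k^{-3}n$ gives (G3).

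Property (G5) is the star--edge entropy inequality, see \cite{BS}. The expected number of labelings with a given empirical law of labeled stars is at most $n^{O(1)}\exp(n[H(\mathrm{star})-\frac d2H(\nu)])$. The bracket equals $\Phi$, and there are only polynomially many empirical laws. \hfill$\Box$

\medskip
We record some consequences. Below, $uv$ is a random directed edge, norms are in $L^2$ of a random vertex, and we omit errors $o_n(1)$. By (G1),
\begin{equation}\label{eq:mix}
d\,\bigl|\E f_ug_v-\E f\,\E g\bigr|\le2\sqrt d\,\|f\|\,\|g\| .
\end{equation}
By (G1) and Chebyshev's inequality, a set $B$ of density $\beta$ satisfies
\begin{equation}\label{eq:cheb}
\Pr\bigl[|N(v)\cap B|\ge d\beta+t\bigr]\le4d\beta/t^2 .
\end{equation}
If an event has probability $f$ under one law and at most $e^{-t}$ under another, their divergence is at least $ft-\ln2$. For an alphabet of size $K$, (G5) gives $I_2+dI_1\le2\ln K$. Hence an event of probability at most $e^{-t}$ under $\pi^{\otimes d}$ satisfies
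\begin{equation}\label{eq:rare}
\Pr[\text{the labels on }N(v)\text{ lie in the event}]\le(2\ln K+1)/t .
\end{equation}
Let $S'\subseteq S$ have densities $\varrho'\le\varrho$. Label each vertex by the sets that contain it. Then (G5) gives $dI_1\le4\varrho\ln(e/\varrho)$. The divergence of $\mathrm{Ber}(p)$ from $\mathrm{Ber}(p')$ is at least $(p'-p)^2/(2p')$ for $p\le p'$. Therefore
\begin{equation}\label{eq:disc}
d\bigl(\varrho\varrho'-\Pr[u\in S,\,v\in S']\bigr)\le3\varrho\sqrt{d\varrho'\ln(e/\varrho)} .
\end{equation}
In particular, independent sets have density at most $10L/d$.

We use two further facts. First, if colors are drawn independently, from arbitrary distributions, the events ``color $c$ is missing'' are negatively associated \cite{DR}. So the number of missing colors obeys the Chernoff bounds. Second, the list colorings of a $t$-degenerate graph with lists of size at least $t+2$ are connected by single-vertex moves. This follows by induction on a vertex of degree at most $t$, as in \cite{DFFV}.

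\section{Ergodicity -- Proof of Proposition~\ref{prop:erg}}\label{app:erg}

Suppose that $S$ is properly colored from a palette of $k'$ colors. Call $v\in S$ \emph{loose} if at least six palette colors are missing from $N(v)\cap S$.

\begin{lemma}\label{lem:loose}
Let $0.4k\le k'\le k$, and let $S$ have density $s$, where $k'e^{-ds/k'}\ge(\frac12+\eps)L$. Then at least $\eps|S|/2$ vertices are loose. If $s\le k^{-0.1}$, then all but $k^{-0.09}|S|$ vertices of $S$ have fewer than $k/5$ neighbors in $S$.
\end{lemma}
\begin{proof}
By \eqref{eq:mix}, the average degree in $S$ is at most $ds+2\sqrt d$. This proves both claims for $s\le k^{-0.1}$.

Let $s>k^{-0.1}$, and put $x=ds/k'$ and $a'=k'e^{-x}$. Label $S$ by its colors and $V\setminus S$ by $0$. Then $H(\pi)\le s(1+\ln(k'/s))$. Also $I_1\ge s^2/k'$, since no edge in $S$ is monochromatic. By (G5),
\[
I_2/s\le1+\ln(k'/s)-x/2+o_n(1).
\]
If $a'\ge L^2$, the right side is at most $2L$. Otherwise $x\ge L-3\ln L$, so $s\ge1/3$ and the right side is at most $(\frac12+o(1))L$. In both cases $I_2\le(1-\eps)sa'$.

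Let $f_i$ be the density of non-loose vertices of color $i$. We may assume that $f=\sum f_i\ge s/2$. Put $x_i=d(1-Q_i(0))/k'$. By convexity, the mean number of palette colors missing under $Q_i^{\otimes d}$ is at least $(1-o(1))k'e^{-x_i}$. So at most five are missing with probability at most $C\exp(-(1-\eps/4)k'e^{-x_i})$. This gives
\[
I_2\ge(1-\eps/4)\textstyle\sum_if_ik'e^{-x_i}-Cs .
\]
Apply \eqref{eq:mix} to $\one_S$ and the function that equals $f_i/\pi_i$ on color $i$ and vanishes off $S$. We get $\sum f_ix_i\le f(x+o(1))$. By convexity, $I_2\ge(1-\eps/3)fa'-Cs$. Comparing the two bounds on $I_2$ yields $f\le(1-\eps/2)s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erg}]
Fix a proper coloring $\phi$ with $\lfloor0.6k\rfloor$ classes, listed in order of decreasing size. We move an arbitrary coloring to $\phi$, one class at a time. Suppose that the first $i$ classes have their final colors, and that the set $V'$ of the other vertices uses only the other $k'=k-i$ colors. It suffices to remove color $i+1$ from $V'$ while staying in this palette.

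Put $y=i/k\le0.6$. Every $S\subseteq V'$ has density $s\le1-5y/3$, so $k'e^{-ds/k'}\ge a(1-y)e^{2yd/(3k)}$. This is at least $a$ if $d\ge3k$, and at least $0.4e^{-3}k$ otherwise. Thus Lemma~\ref{lem:loose} applies to every such $S$.

Starting from $S=V'$, delete vertices in rounds. While $s>k^{-0.1}$, delete the loose vertices. This takes at most $CL$ rounds. Afterwards delete the vertices with fewer than $k/5$ neighbors in $S$. This takes at most $1+12\ln n/L$ rounds. When $v$ is deleted, it reserves six palette colors missing from $N(v)\cap S$, and it points to its neighbors that have these colors. Those neighbors were deleted earlier. In the second phase $v$ has at least $k/5$ colors to choose from, so we can arrange that it points to at most $30L$ neighbors.

Let $v\in V'$ have color $i+1$, and let $T$ be the set reachable from $v$ by pointers. Then
\[
|T|\le(d+1)^{CL}(30L+1)^{1+12\ln n/L}\le\sqrt n .
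\]
By (G3), $G[T]$ is $4$-degenerate. Each vertex of $T$ has six palette colors that are unused by its neighbors outside $T$. Hence single-vertex moves inside $T$ lead to a coloring that avoids color $i+1$ on $T$. Repeating this procedure removes the color from $V'$.
\end{proof}

\section{Global uniformity -- Proof of Theorem~\ref{thm:global}}\label{app:global}

For a local function $\psi$, define
\[
\tilde\psi_w(\sigma)=\psi_w(\sigma)-\frac1{\ell_w}\sum_{i\in A_w}\psi_w(\sigma^{w,i}),\qquad F_\psi=\frac1n\sum_w\tilde\psi_w .
\]

\begin{proposition}\label{prop:free}
Let $\sigma_n$ be colorings, along a subsequence of the graphs, with $F_\psi(\sigma_n)\to0$ for every local $\psi$. Then $\sigma_n$, seen from a random vertex, converges locally to the free measure.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
By Proposition~\ref{prop:free} and a diagonal argument, there are finitely many $\psi$ and a constant $K$ such that $\one_\cA\le K\sum_\psi F_\psi^2$ for all large $n$. Fix one of these, and write $F=F_\psi$. If $w\notin N(v)\cup\{v\}$, then resampling $w$ preserves $\Omega_{v,c}$ and averages $\tilde\psi_w$ to zero. It changes $F$ by $O(1/n)$. So, for a constant $K'$,
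\[
|\E[\tilde\psi_wFg^2]|\le K'\Bigl(n^{-1}\E g^2+\sqrt{\E g^2\cdot\E|\nabla_wg|^2}\Bigr).
\]
Each of the other $d+1$ vertices $w$ contributes at most $K'\E g^2$. Average over $w$ and apply the Cauchy--Schwarz inequality.
\end{proof}

We turn to Proposition~\ref{prop:free}. Let $\sigma$ be a subsequential limit. It is an automorphism-invariant random coloring of the $d$-regular tree, and in the rest of this section $\Pr$ and $\E$ refer to it. By hypothesis, $\sigma_v$ is uniform on $A_v$ given all other colors. Inequalities \eqref{eq:mix}--\eqref{eq:disc} pass to the limit for local functions of $\sigma$ and of independent auxiliary randomness at the vertices. By approximation, they hold for all bounded measurable equivariant functions.

\subsection{Most lists are long}

\begin{lemma}\label{lem:long}
$\Pr[\ell_v<0.4L]\le L^{-4}$.
\end{lemma}
\begin{proof}
Let $h_c=d\Pr[\sigma_v=c]\le10L$, and let $a^*=\sum_ce^{-h_c}\ge a$. On average, $d$ independent copies of $\sigma_v$ miss $(1-o(1))a^*$ colors. By \eqref{eq:rare}, $\Pr[\ell_v\le a^*/2]\le CL/a^*$. We may therefore assume $a^*\le L^6$, which implies $d=(1-o(1))kL$.

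Let $\varphi=\Pr[\ell_v=1]\le CL/a^*$ and $g_c=d\Pr[\sigma_v=c,\ell_v\ge2]$. Call $c$ \emph{flexible} if $g_c\ge\eps L/4$, and let $\beta$ be the fraction of colors that are not flexible. Lemma~\ref{lem:loose} gives $\sum g_c\ge\eps d/2$, so $\beta\le1-\eps/50$. An inflexible color has $h_c-g_c\ge L/3$ or $h_c\le L/2$. Hence
\begin{equation}\label{eq:beta}
\beta\le3\varphi+a^*k^{-1/2}\le CL/a^* .
\end{equation}
Let $a_1$ be the sum of $e^{-h_c}$ over the flexible colors. The AM--GM inequality gives $(a^*/\beta)^\beta(a_1/(1-\beta))^{1-\beta}\ge a$. By \eqref{eq:beta}, $a^*\le Ca/\beta$, and so
\begin{equation}\label{eq:a1}
a_1\ge(1-\beta)(\beta^2/C)^{\beta/(1-\beta)}a\ge\gamma L .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\Pr[\ell_v<0.9a_1]\le k^{-\gamma}.
\end{equation}
The claim gives $\varphi\le k^{-\gamma}$. Then $\beta=o(1)$ by \eqref{eq:beta}, and $a_1\ge(1-o(1))a$ by \eqref{eq:a1}. So the lemma follows from \eqref{eq:claim}.

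To prove the claim, label each $u$ by a uniform subset $B_u\subseteq A_u$ of size $\min\{2,\ell_u\}$. Let
\[
\Pi_c=\prod_{u\in N(v)}\bigl(1-\one\{c\in B_u\}/|B_u|\bigr).
\]
Suppose first that the labels on $N(v)$ are replaced by a $\mathrm{Poisson}(d)$ number of independent labels. The label $\{c\}$ then occurs $\mathrm{Poisson}(h_c-g_c)$ times, and pairs containing $c$ occur $\mathrm{Poisson}(2g_c)$ times. Thus $\E\Pi_c=e^{-h_c}$. Under the law weighted by $\Pi_c$, the variable $-\log_2\Pi_c$ is $\mathrm{Poisson}(g_c)$. Put $\eta_1=2^{-\eps L/8}$. For flexible $c$, it follows that $W_c=\min\{\Pi_c,\eta_1\}$ has mean $(1-o(1))e^{-h_c}$.

The label counts are independent, and each of them affects at most two of the $W_c$. With $t=0.01/\eta_1$, Finner's inequality \cite{Finner} gives
\[
\E e^{-t\sum W_c}\le\textstyle\prod_c(\E e^{-2tW_c})^{1/2}\le e^{-0.98ta_1},
\]
where $c$ ranges over flexible colors. So $\sum_c\Pi_c\le0.97a_1$ has probability at most $e^{-0.01ta_1}$. Conditioning on exactly $d$ labels costs a factor of at most $3\sqrt d$.

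By \eqref{eq:rare}, the same event has probability at most $k^{-\gamma}$ for the true labels. By Markov's inequality, $\E[\sum_c\Pi_c\mid\sigma]\ge0.95a_1$ except with probability $k^{-\gamma}$. Given the colors outside $N(v)$, the neighbors of $v$ are independent and uniform on their lists, and the conditional mean of $\ell_v$ is exactly $\E[\sum_c\Pi_c\mid\sigma]$. A Chernoff bound now gives \eqref{eq:claim}.
\end{proof}

\subsection{The limit is a Gibbs measure with flat messages}

Delete loose vertices in rounds, starting from all vertices and the full palette. By Lemma~\ref{lem:loose}, a vertex survives $t$ rounds with probability at most $(1-\eps/2)^t$. So almost surely every vertex of the tree is deleted.

For a finite set $T$, let $E_T$ be the event that each vertex of $T$ has six colors unused by its neighbors outside $T$. This event is determined by the colors outside $T$. On it, the colorings of $T$ are connected by single-vertex moves, so their conditional law is uniform. For any finite $\Lambda$, almost surely $E_T$ holds for some finite $T\supseteq\Lambda$: take all vertices reachable from $\Lambda$ along paths of strictly decreasing deletion time. Hence, given the colors outside $\Lambda$, the coloring of $\Lambda$ is uniform among the proper extensions.

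Consider the branch at $u$ obtained by deleting the edge $uv$. Let $m^r_{u\to v}$ be the law of the color of $u$ in a uniform coloring of this branch that agrees with $\sigma$ at distance at least $r$ from $u$. Then
\[
m^{r+1}_{u\to v}(c)\ \propto\ \textstyle\prod_{w\in N(u)\setminus\{v\}}(1-m^r_{w\to u}(c)).
\]
Let $\beta_r$ be the probability that $u$ sends some non-flat message at level $r$. Lemma~\ref{lem:long} gives $\beta_1\le L^{-4}$. By Lemma~\ref{lem:flat}, a vertex that sends a non-flat message at level $r+1$ has more than $k/L^2$ neighbors that send one at level $r$. So \eqref{eq:cheb} gives $\beta_{r+1}\le\beta_r/2$.

Given the colors at distance at least $r$ from $\{u,v\}$, the law of $(\sigma_u,\sigma_v)$ is proportional to $m^r_{u\to v}(i)m^r_{v\to u}(j)\one\{i\ne j\}$. This law converges, by backward martingale convergence. On the compact set of pairs of flat vectors, the map from the pair to this law is continuous and injective. Hence the messages converge in probability to flat vectors $m_{u\to v}$, which satisfy the same recursion. The marginal
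\[
q_v(c)\ \propto\ \textstyle\prod_{u\in N(v)}(1-m_{u\to v}(c))
\]
is flat and positive. Its normalizing constant is at least $1$, by Lemma~\ref{lem:flat}. Also $\E q_v(c)=\Pr[\sigma_v=c]\le10L/d$.

\subsection{Flat messages are uniform}

Flat vectors have entries at most $\eta_0=\sqrt{2.5/L}$. Let $z_v=q_v-1/k$, and put
\[
D_c=\E\bigl[z_v(c)\ln(1+kz_v(c))\bigr]\ge0,\qquad D=\textstyle\sum_cD_c .
\]
We show that $D=0$. The function $z/\ln(1+kz)$ is increasing, so
\begin{equation}\label{eq:zsq}
z^2\le(2\eta_0/L)\,z\ln(1+kz)\qquad\text{for }-1/k<z\le\eta_0 .
\end{equation}

\begin{lemma}\label{lem:D1}
$D=-d\,\E\langle z_u,z_v\rangle+O(\eta_0D)$, where $uv$ is an edge.
\end{lemma}
\begin{proof}
The entries of $z_v$ add up to zero, so $D=d\,\E\langle z_v,\ln(1-m_{u\to v})\rangle$. Put
\[
\zeta=m_{u\to v}-1/k,\qquad w=m_{u\to v}+1/k,\qquad \Delta=z_u-\zeta,
\]
and define $\zeta',w',\Delta'$ by exchanging $u$ and $v$. Let $\rho=\langle\zeta,\zeta'\rangle$ and $W=\sum_c(\zeta^2w'+\zeta'^2w)$. Note that $|\zeta|\le w\le2\eta_0$ and $\sum w=2$. By Cauchy--Schwarz, $\rho^2\le2W$.

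From $q_u\propto m_{u\to v}(1-m_{v\to u})$ we get $|\Delta|\le2w(|\rho|+|\zeta'|)$. Hence $\sum\Delta^2/w\le40W$, and likewise $\sum\Delta'^2/w'\le40W$. Next, $\ln(1-m_{u\to v})=\ln(1-1/k)-\zeta+O(|\zeta|w)$. Therefore
\[
\bigl|\langle z_v,\ln(1-m_{u\to v})\rangle+\langle z_v,z_u\rangle\bigr|\le C\textstyle\sum_c(|\zeta'|+|\Delta'|)(|\Delta|+|\zeta|w)\le CW .
\]
Here we used $w\le|\zeta|+2/k$ for the term $|\zeta'||\zeta|w$, and Cauchy--Schwarz for the others. Also $\sum(\Delta^2w'+\Delta'^2w)\le C\eta_0^2W$, which gives
\begin{equation}\label{eq:W}
W\le3\textstyle\sum_c(z_u^2w'+z_v^2w).
\end{equation}
Finally, $\sum_{u\in N(v)}(m_{u\to v}(c)+1/k)\le-\ln q_v(c)+L\le2L+|\ln(1+kz_v(c))|$. Together with \eqref{eq:zsq} and \eqref{eq:W}, this gives $d\,\E W\le C\eta_0D$.
\end{proof}

\begin{lemma}\label{lem:D2}
For every color $c$, we have $d\,\E[z_u(c)z_v(c)]\ge-C\sqrt{\eta_0}\,D_c$.
\end{lemma}
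\begin{proof}
Write $z(c)=b+r$, where $b=(z(c)-1/k)_+$. Then $\E r^2\le2D_c/k$, and $\E b^2\le2\eta_0D_c/L$ by \eqref{eq:zsq}. By \eqref{eq:mix}, the terms $d\,\E r_ur_v$ and $d\,\E b_ur_v$ are within $C\sqrt{\eta_0}D_c$ of $d(\E r)^2$ and $d\,\E b\,\E r$, respectively. Since $(\E b+\E r)^2\ge0$, it remains to bound $d((\E b)^2-\E b_ub_v)$.

Let $\varrho_t=\Pr[z_v(c)>t]$ and $\lambda_t=\ln(1+kt)$. All integrals below are over $t\in[1/k,\eta_0]$. Applying \eqref{eq:disc} to pairs of level sets gives
\[
d\bigl((\E b)^2-\E b_ub_v\bigr)\le6\sqrt d\int\sqrt{\varrho_t}\ \cdot\int\varrho_t\sqrt{\ln(e/\varrho_t)} .
\]
We have $\int\varrho_t\lambda_t\le D_c$, $\int\varrho_t\le\min\{2D_c,10L/d\}$ and $\int1/\lambda_t\le3\eta_0/L$. By Cauchy--Schwarz, the first integral is at most $\sqrt{3\eta_0D_c/L}$. The second integrand is at most $C\varrho_t\sqrt{\lambda_t}$ if $\varrho_t\ge(1+kt)^{-4}$, and at most $C\sqrt{\varrho_t}/(1+kt)$ otherwise. By Cauchy--Schwarz again, the second integral is at most $C\sqrt{LD_c/d}$.
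\end{proof}

The two lemmas give $D\le C\sqrt{\eta_0}D$, so $D=0$. By \eqref{eq:W}, all messages are uniform. Hence $\sigma$ has the free law, which proves Proposition~\ref{prop:free}.

\section{Local uniformity -- Proof of Theorem~\ref{thm:local}}\label{app:local}

Rename the given pair $(v_0,c_0)$, and work inside $\Omega_{v_0,c_0}$. The relevant lists are $A'_{v_0}=\{\sigma_{v_0}\}$, $A'_w=A_w\setminus\{c_0\}$ for $w\in N(v_0)$, and $A'_w=A_w$ otherwise. Let $y_w$ be the uniform distribution on $A'_w$. To \emph{resample} an independent set $S$ is to draw the colors of all $w\in S$ independently from the $y_w$. Put
\[
P_v(c)=\textstyle\prod_{u\in N(v)}(1-y_u(c)),
\]
and call $v$ \emph{bad} if $M(P_v)<L/8$.

Let $t\ge1$, and let $W\ge0$ be a function that is unchanged by resampling $S$. Suppose that, wherever $W>0$, the event $B$ has probability at most $e^{-2t}$ after resampling $S$. Then
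\begin{equation}\label{eq:hardy}
\E[W\one_Bg^2]\le e^{-t}\,\E[Wg^2]+\frac2t\sum_{w\in S}\E[W|\nabla_wg|^2].
\end{equation}
To see this, condition on the colors outside $S$. The entropy inequality gives $t\,\E[\one_Bg^2]\le\mathrm{Ent}(g^2)+e^{-t}\E g^2$. Entropy tensorizes, and at a single vertex $\mathrm{Ent}(g^2)\le\mathrm{Var}(g^2)/\E g^2\le2\E|\nabla_wg|^2$.

\subsection{Healing one vertex}

Let $b=k/L^5$, and let $S_v$ be the set of vertices outside $Z$ at distance two from $v$. This set is independent, and each of its vertices has exactly one neighbor in $N(v)$.

\begin{lemma}\label{lem:heal}
Suppose that $v$ has at most $b$ bad neighbors. After resampling $S_v$, the probability that $v$ is bad is at most $\exp(-k^{1/3})$.
\end{lemma}
\begin{proof}
The new vectors $y_u$, for $u\in N(v)$, are independent. Let $q_u$ be their means. Call $u$ \emph{plain} if it was not bad, $u\ne v_0$, and $N(u)\setminus\{v\}\subseteq S_v$. By (G2), all but $b+11$ neighbors of $v$ are plain.

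For plain $u$, let $p(c)$ be the probability that $c\in A'_u$ after resampling. For $c\notin\{\sigma_v,c_0\}$, it is at least the old value of $P_u(c)$. So $M(p)\ge L/8-1$. Let $r_u$ be the contribution to $q_u$ of the event $|A'_u|<0.95\|p\|_1$. A Chernoff bound gives $\|r_u\|_1\le k^{-\gamma}$. Since $q_u\le p/(0.95\|p\|_1)+r_u$, Lemma~\ref{lem:flat}(a) shows that $q_u$ is flat. For the other neighbors put $r_u=q_u$. For all neighbors,
\[
\E y_u(c)^2\le(10/L)q_u(c)+r_u(c).
\]
Let $R(c)=\E P_v(c)=\prod_u(1-q_u(c))$. All but $8k/L^5$ colors have $\sum_ur_u(c)\le1/4$. For such a color every $q_u(c)$ is at most $1/2$, so
\[
\E P_v(c)^2\le R(c)^2\exp\bigl(4\textstyle\sum_u\E y_u(c)^2\bigr)\le e\,R(c)^{2-40/L}.
\]
Put $R'=\min\{R(c),L^4/k\}$ and $P'=P_v(c)R'/R(c)$. Then
\[
\E\min\{P_v(c),\eta\}\ge\E P'-\E P'^2/\eta=(1-o(1))R'.
\]
Lemma~\ref{lem:flat}(b) now gives $\E M(P_v)\ge0.135L$. Changing one $y_u$ changes $M(P_v)$ by at most $\eta$. McDiarmid's inequality bounds the probability that $v$ is bad by $\exp(-2(0.01L)^2/(d\eta^2))\le\exp(-k^{1/3})$.
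\end{proof}

\subsection{Healing a cluster}

The vertex $v_0$ may lie deep inside a bad cluster, where Lemma~\ref{lem:heal} does not apply. We define a weight that flows from $v_0$ to the surface of the cluster. It plays the role of a Lyapunov function, as in \cite{BBCG}.

Let $\cT$ be the set of colorings with at most $k^{-3}n$ bad vertices. Using the lists $A_w$ instead of $A'_w$ changes the status of at most $d^2+1$ vertices. Under the free measure, given the color of a vertex, the lists of its neighbors are independent. Each is shorter than $0.4L$ with probability at most $k^{-\gamma}$. By Lemma~\ref{lem:flat}(b), the vertex is bad with probability at most $k^{-4}$. Theorem~\ref{thm:global} therefore gives
\begin{equation}\label{eq:notT}
\E[\one_{\cT^c}g^2]\le Kn^{-1/2}\|g\|^2_{v_0,c_0}.
\end{equation}

Call a bad vertex \emph{sheltered} if it has more than $b$ bad neighbors, and \emph{exposed} otherwise. Let $\omega_t(u)$ be $(2/b)^t$ times the number of walks of length $t$ from $v_0$ to $u$ in which every step leaves from a sheltered vertex. Let $\omega=\sum_{t\ge0}\omega_t$.

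We use $\omega$ only when the bad set $B$ has density at most $2k^{-3}$. By (G1), the restriction of $\Adj$ to vectors supported on $B$ then has norm at most $3\sqrt d$. Put $\rho=6\sqrt d/b\le k^{-0.49}$. In the unnormalized norms,
\begin{equation}\label{eq:omega}
\|\omega_t\|_2\le\rho^t,\qquad \|\omega_t\|_1\le\min\{(2L^6)^t,\sqrt n\rho^t\},\qquad\text{and so}\quad \|\omega\|_1\le n^{0.1}.
\end{equation}
Let $\Psi$ and $\Psi'$ be the total weights of the exposed and of the sheltered vertices. A sheltered vertex sends at least twice its weight to bad vertices, so $\Psi+\Psi'\ge\one\{v_0\text{ bad}\}+2\Psi'$. Hence
\begin{equation}\label{eq:Psi}
\one\{v_0\text{ bad}\}\le\Psi,\qquad \|\omega\|_1\le1+2L^6\Psi'\le1+2L^6\Psi .
\end{equation}

Consider the colorings in $\cT$ that can be obtained from $\sigma$ by resampling $S_u$ and in which $u$ is exposed. Let $W_u(\sigma)$ be the largest value of $\omega(u)$ among them, or $0$ if there are none. We claim that whenever $W_u(\sigma)>0$,
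\begin{equation}\label{eq:Wu}
W_u(\sigma)\le L^C\textstyle\sum_{t\le12}\bigl((\Adj/d)^t\omega\bigr)(u),
\end{equation}
where $\omega$ is computed in $\sigma$. Indeed, resampling $S_u$ does not affect which vertices at distance at least $6$ from $u$ are sheltered. Cut each walk at its first vertex $x$ within distance $5$ of $u$. The initial parts have total weight at most $\omega(x)$. The final parts of length $t\le12$ have weight at most $(2L^6)^t(\Adj/d)^t_{xu}$. All longer final parts together have weight at most $2\rho^{13}\le d^{-5}\le\sum_{t\le5}(\Adj/d)^t_{xu}$. This proves \eqref{eq:Wu}.

The operator $\Adj/d$ contracts both norms, and each $w$ lies in at most $d^2$ of the sets $S_u$. By \eqref{eq:omega}--\eqref{eq:Wu},
\[
\sum_{u:\,w\in S_u}W_u\le L^C\sum_t\min\{(2L^6)^t,d\rho^t\}\le L^C,\qquad
\sum_uW_u\le L^C(1+\one_\cT\Psi+n^{0.1}\one_{\cT^c}).
\]
Also $\one_\cT\Psi\le\sum_uW_u\one\{u\text{ bad}\}$. By Lemma~\ref{lem:heal}, we can apply \eqref{eq:hardy} to each term of this sum with $t=k^{1/3}/2$. We obtain
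\[
\E[\one_\cT\Psi g^2]\le L^Ce^{-k^{1/3}/2}\,\E[(1+\one_\cT\Psi+n^{0.1}\one_{\cT^c})g^2]+L^Ck^{-1/3}\cE_{v_0,c_0}(g).
\]
Move the term containing $\Psi$ to the left, and use \eqref{eq:notT} and \eqref{eq:Psi}. The result is
\[
\E[\one\{v_0\text{ bad}\}g^2]\le k^{-1/4}\|g\|^2_{v_0,c_0}.
\]

Finally, resample $S=N(v_0)\setminus Z$. This does not change $P_{v_0}$. If $v_0$ is not bad, then $\ell_{v_0}$ has mean at least $L/8-2$, so it is at most $L/20$ with probability at most $e^{-\gamma L}$. Applying \eqref{eq:hardy} with $W=\one\{v_0\text{ not bad}\}$ completes the proof. \hfill$\Box$

\section{Conflicting moves -- Proof of Theorem~\ref{thm:conf}}\label{app:conf}

Fix a color $c$, and write $x_v=x_{v,c}$ and $\nabla_w=\nabla_{w,c}$. In this section $\hat X$ and $Y$ denote only the terms that involve the functions $x_{v,c}$. The theorem follows by summing over $c$.

Call $v$ \emph{open} if $\sigma\in\Omega_{v,c}$, and let $U_v$ be the set of open neighbors of $v$ outside $Z$. For $J\subseteq U_v$, let $\sigma^J$ be the proper coloring obtained by giving color $c$ to $J$. The function $x_v$ lives on the rare event that $v$ is open. The idea is to spread it over the more numerous colorings $\sigma^J$, which reduces its norm.

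\subsection{Smoothing}

A \emph{rule at $v$} assigns numbers $0\le\theta_w\le1/\ell_w$ to the vertices $w\in U_v$. These may depend on $\sigma$. The random set $J$ contains each $w$ independently with probability $\theta_w$. Put $|\theta|=\sum\theta_w$ and $\kappa=|\theta|/\max\theta_w$, with $\kappa=1$ for the zero rule. For an edge $uv$, let
\[
Y_{uv}=\textstyle\sum_{w\in N(v)\setminus(Z\cup\{u\})}\E(\nabla_wx_u)^2 .
\]
Such a pair $u,w$ has only one common neighbor, so $\sum_{u,v}Y_{uv}\le Y$.

\begin{lemma}\label{lem:smooth}
Let $\cA$ be a set of colorings in which $v$ is open.

(a) For every $F\ge0$, we have $\E[\one_\cA e^{|\theta|}F(\sigma^J)]\le\E F$.

(b) Suppose that on $\cA$ the neighbor $u$ is open and never belongs to $J$. Let $e_u=\E_Jx_u(\sigma^J)-x_u(\sigma)$. Then $\E[\one_\cA\kappa e_u^2]$ and $\E[\one_\cA(x_u(\sigma^J)-x_u(\sigma))^2]$ are both at most $CY_{uv}$.
\end{lemma}
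\begin{proof}
(a) The coloring $\tau=\sigma^J$ determines $J$, as the set of neighbors of $v$ with color $c$. The lists of these vertices are the same in $\sigma$ and $\tau$. So $\tau$ has at most $\prod_{w\in J}(\ell_w-1)$ preimages. Each of them chooses $J$ with probability at most $e^{-|\theta|}\prod_{w\in J}(\ell_w-1)^{-1}$.

(b) Let $J_s$ be drawn from the rule $s\theta$. Then $e_u=\int_0^1\sum_w\theta_w\E\nabla_wx_u(\sigma^{J_s\setminus w})\,ds$. By Cauchy--Schwarz,
\[
\kappa e_u^2\le2|\theta|\int_0^1e^{s|\theta|/2}\sum_{w:\,\theta_w>0}\E\bigl(\nabla_wx_u(\sigma^{J_s\setminus w})\bigr)^2ds .
\]
Count preimages as in (a). The factor $e^{-|\theta|}$ becomes $e^{1/2-s|\theta|}$, and $2|\theta|\int_0^1e^{-s|\theta|/2}ds\le4$. This proves the first bound. By the Efron--Stein inequality, $\mathrm{Var}_J\,x_u(\sigma^J)\le\sum_w\theta_w\E(\nabla_wx_u(\sigma^{J\setminus w}))^2$. Together with (a) and $\kappa\ge1$, this proves the second.
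\end{proof}

For each edge $uv$ with both ends open, we will choose a rule $\theta^{v,u}$ at $v$ that omits $u$, and a rule $\theta^{u,v}$ at $u$ that omits $v$. They produce independent sets $J_v$ and $J_u$. These sets avoid $Z$, and so
\begin{equation}\label{eq:comm}
\text{recoloring $J_u$ changes no color or list in }\{v\}\cup N(v)\setminus\{u\}.
\end{equation}
The same holds with $u$ and $v$ exchanged. At each $v$, the nonzero rules will satisfy
\begin{equation}\label{eq:kappa}
\kappa^{v,u}\ge L,\qquad \textstyle\sum_u1/\kappa^{v,u}\le C .
\end{equation}
We replace $x_ux_v$ by $\tilde x_u\tilde x_v$, where $\tilde x_u=\E_{J_v}x_u(\sigma^{J_v})$ and $\tilde x_v=\E_{J_u}x_v(\sigma^{J_u})$. The error is at most $|e_ux_v|+|e_vx_u|+|e_ue_v|$, and
\[
|e_ux_v|\le L^{-1/2}\kappa^{v,u}e_u^2+L^{1/2}x_v^2/\kappa^{v,u}.
\]
Zero rules cause no error. By Lemma~\ref{lem:smooth}(b) and \eqref{eq:kappa}, the total expected error is at most $CL^{-1/2}(\hat X+Y)$.

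\subsection{Covered edges}

Let $\theta^*_w=1/\max\{\ell_w,a/2\}$, and note that $ad/k\ge L^2/3$. For $U\subseteq U_v$, call $(v,U)$ \emph{fine} if
\[
|U|\le3ad/k,\qquad \textstyle\sum_{w\in U}\theta^*_w\ge0.8d/k,\qquad \hl_v\ge a/L^4 .
\]
An edge $uv$ with open ends is \emph{covered} if $(v,U_v\setminus u)$ and $(u,U_u\setminus v)$ are fine. For a covered edge we use the rules $\theta^*$ on these two sets. Then $\kappa\ge0.4ad/k$, and $v$ lies on at most $3ad/k+3$ covered edges. So \eqref{eq:kappa} holds. For these edges we also condition $J_u$ and $J_v$ to be nonempty. Since $d\ge k/3$, this multiplies $e_u$ and $e_v$ by at most $5$.

Now let $J$ be drawn from the rule $\theta^*$ on all of $U_v$, and define
\[
\xi_v(\tau)=\sum_{\sigma:\ v\text{ open},\ (v,U_v)\text{ fine}}\Pr[\sigma^J=\tau\mid J\ne\emptyset]\;x_v(\sigma).
\]
For an edge $uv$, we claim that $\E[\xi_u\xi_v]=\E[\one\{uv\text{ covered}\}\tilde x_u\tilde x_v]$. A term on the left consists of a coloring $\tau$, a way to undo $J_u$, and a way to undo $J_v$. Undoing both gives a coloring $\sigma$ in which $u$ and $v$ are open, and the two preimages of $\tau$ are $\sigma^{J_u}$ and $\sigma^{J_v}$. This is a bijection with the terms on the right. The weights agree by \eqref{eq:comm}, because $J_u\ne\emptyset$ makes $U_v(\sigma^{J_u})=U_v(\sigma)\setminus u$, and similarly at $u$.

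By Lemma~\ref{lem:smooth}(a), the coefficients in $\xi_v(\tau)$ add up to at most $5e^{-0.8d/k}=5(a/k)^{0.8}$. Using (G1) and then Cauchy--Schwarz, the covered edges contribute
\[
\E\langle\xi,\Adj\xi\rangle\ge-2\sqrt d\sum_v\E\xi_v^2\ge-10\sqrt d\,(a/k)^{0.8}\,\frac{L^4}a\,\hat X\ge-k^{-1/4}\hat X .
\]

\subsection{The other edges}

Let $\bar U_v=\{w\in N(v)\setminus Z:c\in A_w\}$. Call $v$ \emph{irregular} if its color is not $c$ and one of the following conditions fails:
\begin{itemize}
\item $|\bar U_v|\le3ad/k$ and $\sum_{w\in\bar U_v}\theta^*_w\ge0.9d/k$;
\item at most $L^3$ neighbors of $v$ have color $c$;
\item $a\le L^5$ or $\ell_v\ge a/3$.
\end{itemize}
Under the free measure, given $\sigma_v\ne c$, the lists of the neighbors are independent and symmetric in the colors other than $\sigma_v$. List sizes are concentrated around their mean $(1+o(1))a$. So $\Pr[c\in A_w]=(1+o(1))a/k$ and $\E[\theta^*_w\one\{c\in A_w\}]=(1+o(1))/k$. Chernoff bounds show that $v$ is irregular with probability at most $e^{-\gamma L^2}\le k^{-7}$.

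We have $\sum_{u,v}\Adj_{uv}|x_ux_v|\le d\sum_vx_v^2$. So by Theorem~\ref{thm:global}, the uncovered edges in colorings with more than $2k^{-7}n$ irregular vertices contribute $o_n(1)(\hat X+Y)$. We discard these terms before smoothing.

Let $uv$ be an uncovered edge with open ends, in one of the remaining colorings $\sigma$. By \eqref{eq:comm}, for any $J_v\subseteq U_v\setminus u$ and $J_u\subseteq U_u\setminus v$, one of $u,v$ is irregular in $\sigma'=\sigma^{J_u\cup J_v}$. Moreover, $\sigma'$ has at most $k^{-6}n$ irregular vertices. For each coloring with this property, fix an orientation of the edges that touch irregular vertices, with all out-degrees at most $2$. Such an orientation exists by (G3) and Hall's theorem. In other colorings we orient no edges.

We now choose the rules. Let $\lambda_w=1/\hl_w\le1/L$. For $T\in\{0,L^{1/3},L\}$, let $t_v(T)$ be the least $t\ge0$ with $\sum_{w\in U_v}\min\{\lambda_w,t\}=T$, or $\infty$ if there is none. The \emph{$T$-rule} at $v$ is $\theta_w=\min\{\lambda_w,t_v(T)\}$. The \emph{level} of an open neighbor $u$ is the largest $T$ with $\lambda_u\ge t_v(T)$. We let $\theta^{v,u}$ be the $T$-rule for this level, with $u$ omitted.

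For $T>0$, at most $T/t_v(T)+2$ neighbors have level $T$, and they have $\kappa^{v,u}\ge T/(2t_v(T))\ge L$. This gives \eqref{eq:kappa}. The neighbors of level less than $T$ have $\sum\lambda_u\le T+1$. Hence
\begin{equation}\label{eq:mass}
\textstyle\sum_u\lambda_ue^{-|\theta^{v,u}|}\le C\bigl(L^{1/3}+Le^{-L^{1/3}}+(d/L)e^{-L}\bigr)\le CL^{1/3}.
\end{equation}

The product $\tilde x_u\tilde x_v$ is the mean of $x_u(\sigma^{J_v})x_v(\sigma^{J_u})$. If the edge is oriented $u\to v$ in $\sigma'$, we bound the absolute value of this quantity by
\begin{equation}\label{eq:split}
L^{-1/3}\hl_ue^{|\theta^{v,u}|}x_u(\sigma^{J_v})^2+L^{1/3}\lambda_ue^{-|\theta^{v,u}|}x_v(\sigma^{J_u})^2 .
\end{equation}
For the second term, use $x_v(\sigma^{J_u})^2\le2x_v(\sigma)^2+2(x_v(\sigma^{J_u})-x_v(\sigma))^2$. By \eqref{eq:mass} and Lemma~\ref{lem:smooth}(b), these terms add up to at most $CL^{-1/3}(\hat X+Y)$.

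For the first term, put $\tau=\sigma^{J_v}$. Let $T$ be the level used by $\theta^{u,v}$. We claim that the law of $J_u$ is at most twice the law given by the $T$-rule at $u$ in $\tau$. If $J_v=\emptyset$, the two rules differ only at $v$. Otherwise, by \eqref{eq:comm}, the second rule is coordinatewise at least the first, and its total is larger by at most $1/L$. This proves the claim.

Let $J^T$ be drawn from the $T$-rule at $u$ in $\tau$. Its law does not depend on $v$. By Lemma~\ref{lem:smooth}(a), the first terms of \eqref{eq:split} add up to at most
\[
2L^{-1/3}\sum_u\E_\tau\Bigl[\hl_ux_u(\tau)^2\sum_T\sum_v\Pr[u\to v\text{ in }\tau^{J^T}]\Bigr]\le12L^{-1/3}\hat X .
\]
This completes the proof of Theorem~\ref{thm:conf}. \hfill$\Box$

\section{Frozen colorings -- Proof of Theorem~\ref{thm:main}(2)}\label{app:frozen}

Now $a\le(\frac12-\eps)L$ and $d\le(2-\eps)kL$, so $L-\ln L\le d/k\le2L$. We compute two moments of the number of frozen colorings in the configuration model.

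Let $p_j$ be the probability that $d$ uniform samples from $k-1$ colors include $j$ specified colors, and let $p=p_{k-1}$. Then
\begin{equation}\label{eq:ratio}
\ln(p_{j-1}/p_j)=(1+o(1))a/k,\qquad\text{and so}\quad -\ln p\le L/2 .
\end{equation}
To see this, represent the color counts as independent $\mathrm{Poisson}(d/(k-1))$ variables conditioned to have sum $d$. Conditioning the first $j-1$ of them to be positive shifts the mean of the sum by $O(L^2)$. Omitting the $j$th shifts it by $O(L)$. The two resulting sums are log-concave and asymptotically normal, with variance $(1+o(1))d$. By the local limit theorem, they take the value $d$ with asymptotically equal probabilities. Hence $1-p_j/p_{j-1}=(1+o(1))e^{-d/(k-1)}$.

\subsection{Freezing a vertex in two colorings}

Let $Q$ be a distribution on a $(k-1)\times(k-1)$ grid. A \emph{line} is a row or a column. Let $\delta$ be $Q$ minus the uniform distribution, and let $\alpha$ be the vector of line sums of $\delta$. Let $p(Q)$ be the probability that $d$ samples from $Q$ hit every line. Norms here are Euclidean.

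\begin{lemma}\label{lem:grid}
$\ln p(Q)\le2\ln p+\bigl((1+\eps)a+o(L)\bigr)k\|\delta\|^2+k^{1.1}\|\alpha\|^2$.
\end{lemma}
\begin{proof}
Put $\zeta=\eps/100$. Discard the lines $j$ with $|\alpha_j|>\zeta/k$, and one line through each cell of mass greater than $(1-\eps/4)/k$. The number $N_0$ of discarded lines satisfies
\[
N_0\le Ck^2\|\alpha\|^2+(1+0.6\eps)k^2\|\delta\|^2 .
\]
Let $Q_t$ be the uniform distribution plus $t\delta$. Let $P(t)$ be the probability that $d$ samples from $Q_t$ hit all kept lines. Then $p(Q)\le P(1)$. By \eqref{eq:ratio}, $\ln P(0)\le2\ln p+(1+o(1))aN_0/k$.

For a set $\cM$ of at most four kept lines, and for $m\in\{d-1,d-2\}$, we claim that
\begin{equation}\label{eq:miss}
\Pr[\text{the kept lines missed by $m$ samples are exactly }\cM]\le Ce^{-mQ_t(\cup\cM)}P(t).
\end{equation}
Let $\pi_m$ be the probability that $m$ samples, conditioned to avoid $\cup\cM$, hit all the other kept lines. The left side is at most $e^{-mQ_t(\cup\cM)}\pi_m$. Put $s=\lceil20L\rceil$. With probability at least $1/2$, at most $s$ of $d$ samples fall in $\cup\cM$ and they hit all its lines. So $P(t)\ge\pi_{d-s}/2$. Any successful sample contains a successful subsample of size at most $2k$. Deleting samples at random therefore gives $\pi_{d-s}\ge(1-2k/(d-s))^s\pi_m\ge\gamma\pi_m$. This proves \eqref{eq:miss}.

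Next, $P'(0)=d\sum_x\delta_x\Pr[x\text{ and $d-1$ samples hit all kept lines}]$. By symmetry, this probability is a linear combination of $1$, the indicator that the row of $x$ is kept, the indicator that its column is kept, and their product. By \eqref{eq:miss}, the coefficients of the two indicators are at most $C(L/k)P(0)$, and that of the product is at most $C(L/k)^2P(0)$. Since $\sum\delta_x=0$,
\[
|P'(0)|/P(0)\le C\bigl(L^2\sqrt{N_0}\|\alpha\|+L^3N_0\|\delta\|/k\bigr)\le C\bigl(N_0/k+L^4k\|\alpha\|^2+L^6\|\delta\|^2\bigr).
\]

By inclusion--exclusion on the last two samples,
\begin{equation}\label{eq:second}
P''(t)=d(d-1)\sum_{|\cM|\le4}\Pr[d-2\text{ samples miss exactly }\cM]\sum_{\cM'\subseteq\cM}(-1)^{|\cM'|}\delta(\cup\cM')^2 .
\end{equation}
Larger sets $\cM$ do not contribute, since two samples hit at most four lines. The inner sum has modulus at most $C(\sum\alpha_j^2+\sum\delta_x^2)$, where $j$ runs over the lines of $\cM$ and $x$ over the cells where two of them cross.

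The exponential in \eqref{eq:miss} is at most $w(\cM)=k^{-(1-\zeta)kQ_t(\cup\cM)}$. A single kept line has $w\le k^{-1+2\zeta}$, and two crossing kept lines have $w\le k^{-1-\eps/4+4\zeta}$. If $|\cM|\le3$, at most $4/\zeta$ other lines share more than $\zeta/k$ of their mass with $\cup\cM$. So the sum of $w(\cM\cup\{j\})/w(\cM)$ over the other kept lines $j$ is at most $4/\zeta+2k^{3\zeta}\le k^{4\zeta}$. Therefore
\[
(\ln P)''\le\frac{P''}P\le Cd^2\bigl(k^{-1+14\zeta}\|\alpha\|^2+k^{-1-\eps/4+12\zeta}\|\delta\|^2\bigr)\le k^{1.05}\|\alpha\|^2+k\|\delta\|^2 .
\]
Taylor's formula for $\ln P$ gives the lemma.
\end{proof}

\subsection{The exponent of the second moment}

A pair of colorings is a labeling by $[k]^2$. If both colorings are frozen, then $I_2\ge-\sum_x\pi_x\ln p(Q_x)$. Let $\Phi_1=L+\frac d2\ln(1-1/k)+\ln p$. This is the exponent for single frozen colorings with uniform edge statistics.

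Suppose that both marginals of $\pi$ are uniform, and put $\xi=\pi-k^{-2}$. For $x=(i,i')$, let $\bar Q_x$ be $\pi$ conditioned to avoid row $i$ and column $i'$. Put $K_x=\KL(Q_x\,|\,\bar Q_x)$.

\begin{proposition}\label{prop:pair}
For such pairs of frozen colorings, $\Phi\le2\Phi_1-\frac\eps3kL\|\xi\|^2-\frac d4\sum_x\pi_xK_x$.
\end{proposition}
\begin{proof}
We have $k^2\pi_x\le k$, and $t\ln t-t+1\ge(t-1)^2(L-1)/k$ on $[0,k]$. Hence $H(\pi)\le2L-k(L-1)\|\xi\|^2$. Also $I_1=\sum_x\pi_x[K_x-\ln(1-2/k+\pi_x)]$. By Jensen's inequality,
\[
-\tfrac d2I_1\le d\ln(1-1/k)+(1+o(1))\tfrac d2\|\xi\|^2-\tfrac d2\textstyle\sum_x\pi_xK_x .
\]
Let $\bar\delta_x$ and $\bar\alpha_x$ be the vectors associated with $\bar Q_x$. All line sums of $\xi$ vanish. It follows that $\|\bar\delta_x\|\le(1+o(1))\|\xi\|$ and $\sum_x\pi_x\|\bar\alpha_x\|^2\le C\|\xi\|^2/k$. We claim that
\[
\ln p(Q_x)\le2\ln p+\bigl((1+\eps)a+o(L)\bigr)k\|\xi\|^2+2k^{1.1}\|\bar\alpha_x\|^2+k^{0.7}K_x .
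\]
If $K_x>k^{-1/2}$, the right side is positive by \eqref{eq:ratio}. Otherwise use $\sum(\sqrt{Q_x}-\sqrt{\bar Q_x})^2\le K_x$, which also holds for the marginals. It shows that every line has $Q_x$-mass at most $Ck^{-1/2}$. So $Q_x-\bar Q_x$ and its vector of line sums both have squared norm at most $Ck^{-1/2}K_x$. The claim now follows from Lemma~\ref{lem:grid}.

Adding the three bounds, the coefficient of $-k\|\xi\|^2$ is $L-\frac d{2k}-(1+\eps)a-o(L)$. This is at least $\eps L/3$. For $d\le kL$ use $a\le(\frac12-\eps)L$, and for $d>kL$ use $a<1$.
\end{proof}

\subsection{Conditioning on short cycles}

Give each half-edge the label $(i,j)$, where $i$ is the color of its vertex and $j$ is the color at the other end. There are $N=k(k-1)$ labels. Let $\mathcal S$ be the set of $d$-tuples of labels that can occur at a frozen vertex. Then $|\mathcal S|N^{-d/2}=e^{\Phi_1}$.

Let $\mathcal H$ be the space of functions of a label that have mean zero under the uniform measure. We define four operators on $\mathcal H$. The operator $\mathsf R$ reverses labels. The operator $\mathsf K$ takes the conditional expectation of a function of the second entry of a uniform tuple in $\mathcal S$, given the first entry. Finally, $\mathsf S=I+(d-1)\mathsf K$ and $\mathsf T=\mathsf{KR}$.

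By symmetry, $(d-1)\mathsf K=b_0I+(d-1-b_0)\mathsf P$ for some number $b_0$, where $\mathsf P$ projects onto the functions of $i$. To estimate $b_0$, apply \eqref{eq:second} at $t=0$ with only the rows kept and with row sums $(1,-1,0,\dots,0)$. Its left side equals $2d(k-1)b_0p$. Its right side equals $-2d(d-1)(r_1+r_2)$, where $r_j$ is the probability that $d-2$ samples miss exactly $j$ specified rows. By \eqref{eq:miss},
\[
-CL^2/k\le b_0\le0 .
\]
For a mean-zero function $g$ of a color, the span of $g(i)$ and $g(j)$ is invariant under $(d-1)\mathsf T$. On this span the trace is $-(d-1-b_0)/(k-1)$ and the determinant is $-b_0(d-1)$. On the orthogonal complement of all these spans, the eigenvalues are $\pm b_0$. So $\mathsf T$ has $2(k-1)$ eigenvalues of modulus at most $CL/k$, and the others have modulus at most $CL/k^2$. Put $\delta_j=\mathrm{tr}\,\mathsf T^j$ and $\lambda_j=(d-1)^j/(2j)$. Then
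\begin{equation}\label{eq:delta}
\delta_1=-1,\qquad |\delta_j|<1\ \text{ for }j\ge2,\qquad \textstyle\sum_j\lambda_j\delta_j^2<\infty .
\end{equation}
The first identity says that a label and its reverse never occur at the same vertex.

Let $F$ count the frozen colorings whose color frequencies are within $\varrho$ of uniform, where $\varrho>0$ is small in terms of $k$. We evaluate its moments by Laplace's method.

Choose the $n$ tuples independently from $\mathcal S$, and write the label counts as $m_x=\frac{dn}N(1+z(x)/\sqrt{dn})$. Then $z\in\mathcal H$ has covariance $\mathsf S$. A pairing can match every label with its reverse only if $\mathsf Rz=z$. In that case a uniform pairing does so with probability $\prod m_x!/(dn-1)!!$, where the product has one factor for each pair of reverse labels. By Stirling's formula and the local limit theorem, the terms of $\E F$ with bounded $z$ form a Riemann sum for
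\begin{equation}\label{eq:gauss}
c_Ne^{n\Phi_1}(\det\mathsf S)^{-1/2}\int_{\mathsf Rz=z}\exp\bigl(-\tfrac12\langle z,(\mathsf S^{-1}-\tfrac12)z\rangle\bigr)\,dz .
\end{equation}

Here $c_N$ depends only on $N$. Indeed, differences of count vectors generate the lattice of integer vectors with total zero whose sum over $j$ is divisible by $d$ for each $i$. The graph of allowed color pairs is connected and not bipartite, so symmetric integer vectors of total zero meet every coset of this lattice. Its index therefore appears both in the local limit theorem and in the mesh of the sum, and it cancels.

The quadratic form in \eqref{eq:gauss} is positive definite. Indeed, $b_0\le0$ gives $\mathsf S^{-1}\succeq I-(1-1/d)\mathsf P$, and $\|\mathsf Pz\|^2\le\|z\|^2/2$ for symmetric $z\in\mathcal H$.

The same expansion applies to $\E F^2$, with pairs of labels and the operators $\mathsf K\otimes\mathsf K$ and $\mathsf R\otimes\mathsf R$. The mean-zero space now splits into two copies of $\mathcal H$ and one copy of $\mathcal H\otimes\mathcal H$. The quadratic form is the negative Hessian of the exponent. On $\mathcal H\otimes\mathcal H$ it is positive definite by Proposition~\ref{prop:pair}, because these directions preserve both marginals.

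Proposition~\ref{prop:pair} also shows that the uniform edge law is the only maximizer of the pair exponent among laws with uniform color frequencies. By compactness it remains the only maximizer for small $\varrho$. Taking products $\nu\otimes\nu$ gives the same conclusion for the first moment. So the Gaussian terms dominate both moments.

Let $\mathsf Q=(I+\mathsf R)/2$. The product of $\det\mathsf S$ and the determinant of the quadratic form equals
\[
\det\bigl(\mathsf S(I-\mathsf Q)+(I-\mathsf S/2)\mathsf Q\bigr)=2^{-\mathrm{rank}\,\mathsf Q}\det(I-(d-1)\mathsf T).
\]
To find the constant, apply the same formula when all $N^d$ tuples are allowed. Then $\mathsf T=0$, and the count is exactly $N^{dn/2}$. We conclude that
\[
\E F\sim e^{n\Phi_1}\det(I-(d-1)\mathsf T)^{-1/2},\qquad
\frac{\E F^2}{(\E F)^2}\to\det(I-(d-1)\mathsf T\otimes\mathsf T)^{-1/2}=\exp\Bigl(\sum_j\lambda_j\delta_j^2\Bigr).
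\]

The numbers of $j$-cycles in the configuration model are asymptotically independent Poisson variables with means $\lambda_j$. Now weight the model by $F$. The tuple frequencies converge to the uniform law on $\mathcal S$, and given the tuples, the pairing is uniform among those that match reverse labels. Counting labeled cycles shows that the joint factorial moments of the cycle counts converge to those of independent Poisson variables with means $\lambda_j(1+\delta_j)$.

These are the hypotheses of the small subgraph conditioning theorem \cite[Theorem 1]{Janson}. It implies that, with probability $1-o_n(1)$, either $F>0$ or there is a $j$-cycle for some $j$ with $\delta_j=-1$. By \eqref{eq:delta}, such a cycle is a loop. The configuration is simple with probability bounded away from zero, so $G_{n,d}$ has a frozen coloring with probability $1-o_n(1)$. The Glauber dynamics never leaves this coloring, while permuting its colors gives other colorings. \hfill$\Box$

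\end{document}
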